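\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[subsection]
\newtheorem{remark}{Remark}[subsection]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\w}{\bs w}
\newcommand{\hw}{\hat{\bs w}}
\newcommand{\vv}{\bs v}
\newcommand{\bt}{\bs\theta}
\newcommand{\eps}{\bs\varepsilon}
\newcommand{\hp}{\hat{\bs p}}
\newcommand{\tp}{\tilde{\bs p}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\CV}{\operatorname{CV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\expit}{\operatorname{expit}}
\allowdisplaybreaks

\title{Oracle Properties of Bayesian Stacking under Arbitrary Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

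\begin{document}
\maketitle

\begin{abstract}
\noindent Bayesian stacking combines the posterior predictive distributions of several models, using weights chosen by leave-one-out cross-validation. Its frequentist guarantees have so far relied on well-behaved posteriors. This paper proves a finite sample oracle inequality that holds for all dominated models and all proper priors, including misspecified, singular, multimodal and nonparametric cases. The R\'enyi risk of the stack is at most the Kullback--Leibler risk of the best fixed weights at sample size $n-1$, plus a remainder governed by the information that a posterior draw carries about the data. That information never exceeds the expected effective number of parameters, $p_{\mathrm{loo}}$. Oracle properties follow under tail conditions, and are also proved for stacks of logistic regression means with any priors and any designs. The remainder cannot be removed: for two fixed logistic models, one of which is the truth, stacking is inconsistent although Bayesian model averaging is consistent.
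\end{abstract}

\section{Introduction}

When several models are plausible, a weighted combination of their predictions is often better than any one of them. The usual frequentist justification of a weighting scheme is an \emph{oracle property}, which says that the estimated weights eventually do as well as the best weights. For least squares and other affine candidates, such results go back to \citet{Hansen2007} and \citet{HansenRacine2012}, and there is now a detailed finite sample theory \citep{Bellec2018,Peng2025,Peng2026}.

Bayesian stacking brings the cross-validated weights of \citet{Wolpert1992} to posterior means \citep{ClydeIversen2013} and to posterior predictive distributions \citep{Yao2018}. \citet{LeClarke2017} justify it in terms of posterior expected loss. \citet{Zulj2024} ask whether it also has an oracle property under the distribution that generates the data, and prove that it does for linear regressions with normal priors, where the posterior mean is linear in the outcomes. For logistic regression, their argument requires root-$n$ convergence of a misspecified posterior mean, which they leave unproved. Stacking of predictive distributions is not covered.

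The difficulty lies in leaving out a single observation. Oracle inequalities for general learning algorithms, such as those of \citet{vanderLaan2004}, need a growing validation set and concern the fits on the training folds. Analyses of leave-one-out cross-validation instead use stability, which is obtained from strong convexity \citep{Rad2020} or from an asymptotic description of the posterior \citep{Watanabe2010}. Stacking is recommended for complicated and misspecified models, where neither need be available. This paper therefore sets out to
\begin{enumerate}
\item prove an oracle inequality for leave-one-out stacking of predictive distributions, with no regularity conditions on the models, the priors or the true distribution,
\item settle the logistic regression problem of \citet{Zulj2024} for arbitrary priors and designs, and
\item show that the resulting conditions cannot be weakened in general, by exhibiting a fixed pair of models for which stacking is inconsistent.
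\end{enumerate}
The main observation is that Bayes' rule can take the place of stability. The leave-one-out score of a stack never exceeds the expected in-sample score of the mixture formed from one posterior draw per model. The latter can be bounded by the change of measure argument of \citet{BarronCover1991} and \citet{Zhang2006}, with complexity measured by mutual information as in \citet{XuRaginsky2017}. This limits the optimism of cross-validation at the estimated weights. At the best fixed weights, unbiasedness is enough.

Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:opt} states the oracle inequalities, Section~\ref{sec:example} gives the inconsistent stack, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Notation and Preliminaries}\label{sec:prelim}

Let $D=(z_1,\ldots,z_n)$, $n\ge2$, consist of independent copies of $z=(x,y)$, and let $D_{-i}$ be the sample without $z_i$. Fixed covariates are treated in Section~\ref{sec:logit}. The true conditional density of $y$ given $x$, with respect to some $\sigma$-finite measure, is $p_0$. A conditional density $q(y\mid x)$ is abbreviated $q(z)$, and $\E_z$ denotes expectation over a new observation with everything else held fixed.

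For $k=1,\ldots,K$, the candidate $M_k$ consists of a jointly measurable family of conditional densities $\{f_\theta:\theta\in\Theta_k\}$ and a proper prior $\Pi_k$ on the standard Borel space $\Theta_k$. The marginal likelihoods are taken to be almost surely positive, so that the posteriors exist. No candidate needs to contain $p_0$. The candidates and $p_0$ may change with $n$, in which case a subscript $n\pm1$ refers to the same problem with one observation more or fewer.

\subsection{Bayesian stacking}

The posterior predictive density of $M_k$ and its leave-one-out counterpart are
\[
\hat p_k(z)=\int f_\theta(z)\,\Pi_k(d\theta\mid D),\qquad
\tilde p_{k,i}=\int f_\theta(z_i)\,\Pi_k(d\theta\mid D_{-i}).
\]
For nonnegative weights $\w$, write $\hat p_{\w}=\sum_kw_k\hat p_k$ and $\tilde p_{\w,i}=\sum_kw_k\tilde p_{k,i}$. Following \citet{Yao2018}, $\hw$ is any measurable minimizer, over the unit simplex $\mathcal W$, of
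\[
\CV(\w)=\frac1n\sum_{i=1}^n\log\frac{p_0(z_i)}{\tilde p_{\w,i}}.
\]
The unknown $p_0$ only shifts the criterion by a constant. Predictions are made with $\hat p_{\hw}$, which uses the posteriors given the full sample.

\subsection{Loss functions}

The Kullback--Leibler loss of a stack and the oracle risk are
\[
L_n(\w)=\E_z\log\frac{p_0(z)}{\hat p_{\w}(z)},\qquad \xi_n=\inf_{\w\in\mathcal W}\E L_n(\w).
\]
For fixed weights, $\E\CV(\w)=\E L_{n-1}(\w)$, so cross-validation aims at $\xi_{n-1}$. Without a tail condition $\E L_n(\hw)$ can be infinite, since the only candidate that allows a rare event may receive no weight. The general result is therefore stated for the R\'enyi divergence of order $1-\lambda$,
\[
L_{n,\lambda}(\w)=-\frac1\lambda\log\E_z\left\{\frac{\hat p_{\w}(z)}{p_0(z)}\right\}^{\lambda},\qquad 0<\lambda<1.
\]
It increases to $L_n(\w)$ as $\lambda\downarrow0$, and at $\lambda=1/2$ it is at least the squared Hellinger distance.

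\subsection{The effective size of a candidate}

Let $\bar\Pi_k=\E\,\Pi_k(\cdot\mid D)$ be the posterior averaged over repeated samples, and define
\[
I_k=\E\KL\{\Pi_k(\cdot\mid D)\,\|\,\bar\Pi_k\},\qquad \Psi_n=\sum_{k=1}^KI_k+K\log(17n).
\]
Thus $I_k$ is the mutual information between the data and one posterior draw $\theta_k$, under the true distribution of the data. A more familiar quantity is the effective number of parameters of \citet{Vehtari2017},
\[
p_{\mathrm{loo},k}=\sum_{i=1}^n\log\frac{\hat p_k(z_i)}{\tilde p_{k,i}}.
\]
Put $e_{k,n}=\E\,p_{\mathrm{loo},k}$ and $e_n=\sum_ke_{k,n}$.

\begin{lemma}\label{lem:info}
The following bounds hold for every prior.
\begin{enumerate}
\item[(a)] $I_k\le e_{k,n}$.
\item[(b)] If $\Theta_k$ has a measurable partition into $N$ cells, within each of which $|\log f_\theta(z)-\log f_{\theta'}(z)|\le h(z)$, then $I_k\le\log N+n\E_zh$.
\item[(c)] If $\Theta_k\subseteq\mathbb R^d$, $|\log f_\theta(z)-\log f_{\theta'}(z)|\le H(z)\|\theta-\theta'\|_\infty$ with $0<\E_zH<\infty$, and $\E\|\theta_k\|_\infty\le R$, then
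$I_k\le1+d\log\{2e(2+nR\,\E_zH)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:lemmas}.\end{proof}

By (c), a Lipschitz model on a fixed bounded parameter set has $I_k=O(\log n)$, uniformly over priors. Identifiability, a nonsingular Fisher information and a unique pseudo-true parameter are not required.

\section{Asymptotic optimality}\label{sec:opt}

Two forms of the oracle property are considered, one for the risk and one for the realized loss:
\begin{align}
\limsup_{n\to\infty}\frac{\E L_n(\hw)}{\xi_{n-1}}&\le1,\label{eq:risk}\\
\frac{L_n(\hw)}{\inf_{\w\in\mathcal W}L_n(\w)}&\stackrel{p}{\longrightarrow}1.\label{eq:loss}
\end{align}
The second is the form used by \citet{Zulj2024}.

\subsection{General models}

The main result needs nothing beyond the set-up of Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
For all candidates, all priors, every true distribution and every $0<\lambda<1$,
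\[
\E L_{n,\lambda}(\hw)\;\le\;\E\CV(\hw)+\frac{\Psi_n}{\lambda n}\;\le\;\xi_{n-1}+\frac{\Psi_n}{\lambda n}.
\]
In particular, the remainder is at most $\{\sum_k\E\,p_{\mathrm{loo},k}+K\log(17n)\}/(\lambda n)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For a fixed list of Lipschitz models on bounded parameter sets, the expected squared Hellinger error of the stack is thus at most $\xi_{n-1}+O(\log n/n)$. This is so even if the posteriors jump between distant modes and never converge.

\begin{remark}\label{rem:mc}
In applications, $\tilde p_{k,i}$ is commonly replaced by the harmonic mean of $f_\theta(z_i)$ over posterior draws \citep{Gelfand1992}, and $\hat p_k$ by the arithmetic mean of $f_\theta$ over the same draws. Suppose that, given $D$, each draw has the posterior as its marginal law and different candidates are sampled independently. Then Theorem~\ref{thm:main} holds for this implementation, with the same $\xi_{n-1}$ and $\Psi_n$. The number of draws is arbitrary, the draws within a candidate may be dependent, and the importance ratios may have infinite variance. The proof is included in Appendix~\ref{app:main}.
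\end{remark}

To have Kullback--Leibler loss on both sides, the upper tails of the candidates' losses must be controlled. Let $\ell_k=\log\{p_0(z)/\hat p_k(z)\}$ for a new observation $z$, and let $\tau_n(B)=\sum_k\E[\ell_k1\{\ell_k>B\}]$.

\begin{theorem}\label{thm:risk}
For every $B\ge2$,
\[
\sqrt{\E L_n(\hw)}\le\sqrt{\xi_{n-1}+\tau_n(B)+B\Psi_n/n}+\sqrt{B\Psi_n/n}.
\]
Consequently, \eqref{eq:risk} holds in each of the following cases.
\begin{enumerate}
\item[(i)] The ratios $p_0/\hat p_k$ are uniformly bounded, and $\Psi_n=o(n\xi_{n-1})$.
\item[(ii)] $\sum_k\E e^{\delta\ell_k}\le n^A$ for some constants $\delta,A>0$, and $\Psi_n\log n=o(n\xi_{n-1})$.
\item[(iii)] $K$ is fixed, $\liminf\xi_{n-1}>0$, the positive parts of the $\ell_k$ are uniformly integrable over $n$, and $I_k=o(n)$ for each $k$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:kl}.\end{proof}

Case (iii) is the situation that motivates stacking, in which no combination of the candidates is correct. Cases (i) and (ii) let the oracle risk vanish, for parametric candidates almost as fast as $1/n$.

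The oracle in \eqref{eq:loss} may choose its weights after seeing the data. It is handled under a two-sided condition.

\begin{assumption}\label{ass:bounded}
For some constant $B\ge2$, every density in every candidate satisfies $e^{-B}p_0\le f_\theta\le e^Bp_0$.
\end{assumption}

\begin{theorem}\label{thm:loss}
Let $\zeta_n=\E\inf_{\w\in\mathcal W}L_n(\w)$. Under Assumption~\ref{ass:bounded} there is a constant $C$, depending only on $B$, such that
\[
\E\Big[L_n(\hw)-\inf_{\w\in\mathcal W}L_n(\w)\Big]\le C\left\{\sqrt{\frac{\zeta_n\Psi_n}{n}}+\frac{\Psi_n+e_n+e_{n+1}}{n}\right\},
\]
and $e_{k,n}\le C\sqrt{nI_k}$ for each $k$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:kl}.\end{proof}

Consider a fixed list of models satisfying Assumption~\ref{ass:bounded}, so that $\zeta_n\le B$. If their log densities are totally bounded in the supremum norm, Lemma~\ref{lem:info}(b) shows that the bound tends to zero uniformly over priors. Then \eqref{eq:loss} holds whenever the best loss stays away from zero. For Lipschitz models on bounded parameter sets the bound is $O(\sqrt{\log n/n})$, and it suffices that the best loss is of larger order than this.

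\subsection{Logistic models}\label{sec:logit}

This subsection adopts the fixed design and squared loss of \citet{Zulj2024}. The outcomes $y_i$ are independent Bernoulli variables with means $\bs p=(p_1,\ldots,p_n)^T$. Candidate $M_k$ is a logistic regression with an arbitrary $n\times d_k$ design matrix $\bs X_k$, with rows $\bs x_{k,i}^T$ and $d_k\ge1$, and an arbitrary proper prior on $\bs\beta$. Its estimate $\hat p_{k,i}$ of $p_i$ is of one of the three types
\[
\E[\expit(\bs x_{k,i}^T\bs\beta)\mid\bs y,M_k],\qquad
\expit(\bs x_{k,i}^T\E[\bs\beta\mid\bs y,M_k]),\qquad
\expit(\bs x_{k,i}^T\hat{\bs\beta}_{k,\mathrm{MAP}}),
\]
and $\tilde p_{k,i}$ is now the same estimate computed without $y_i$. For the last two types, the posterior means or global modes involved are taken to exist. With $\hp_{\w}=\sum_kw_k\hp_k$ and $\tp_{\w}=\sum_kw_k\tp_k$, let
\[
\hw\in\operatorname*{argmin}_{\w\in\mathcal W}\|\bs y-\tp_{\w}\|^2,\qquad
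L(\w)=\|\hp_{\w}-\bs p\|^2,\qquad \xi=\min_{\w\in\mathcal W}\E L(\w).
\]
These losses are sums over observations. The only assumption concerns the truth.

\begin{assumption}\label{ass:logit}
For some constant $\delta>0$, $\delta\le p_i\le1-\delta$ for all $i$.
\end{assumption}

\begin{theorem}\label{thm:logit}
Let $d=\sum_kd_k$. Under Assumption~\ref{ass:logit} there is a constant $C$, depending only on $\delta$, such that
\begin{align}
\E L(\hw)&\le\xi+C\big(\sqrt{\xi\,d\log n}+d\log n\big),\label{eq:logit1}\\
\E\Big[L(\hw)-\inf_{\w\in\mathcal W}L(\w)\Big]&\le C\sum_k\sqrt{nd_k}.\label{eq:logit2}
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:logit}.\end{proof}

\begin{remark}
\citet{Zulj2024} rely on three conditions of \citet{Zhao2019}: root-$n$ convergence of the estimates, a bound on derivatives, and an oracle loss of larger order than $\sqrt n$. For bounded $d$, \eqref{eq:logit2} gives $L(\hw)/\inf L\to1$ in probability as soon as $\inf L/\sqrt n\to\infty$ in probability. Under Assumption~\ref{ass:logit}, the first two conditions are therefore unnecessary, for normal priors, Student priors and all others. For the risk, \eqref{eq:logit1} lowers the required order from $\sqrt n$ to $\log n$.
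\end{remark}

\section{An inconsistent stack}\label{sec:example}

Cross-validation is meant to guard against overfitting, so one might expect the terms $I_k$ to be an artifact of the proofs. The next example shows that they are needed. Its design follows an idea that \citet{GrunwaldLangford2007} used to study Bayesian classification, and its posterior behaves like the frozen phase of the random energy model \citep{Derrida1981}.

Let $x=(x_1,x_2,\ldots)$ consist of independent uniform signs, and let $y$ be a fair coin independent of $x$. Candidate $M_1$ is the true distribution. Candidate $M_2$ states that exactly one covariate matters:
\[
P(y=1\mid x,j)=\frac{1+ax_j}{2}=\expit(2bx_j),\qquad \Pi_2(j)\propto j^{-2},
\]
where $0<a\le1/2$ and $b=\operatorname{artanh}a$. The oracle risk is zero.

\begin{theorem}\label{thm:example}
In this example $I_1=0$ and $I_2\le2na^2$. If $na^2\ge150$, then with probability at least $1/320$ both of the following hold.
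\begin{enumerate}
\item[(a)] Stacking of predictive distributions gives $\hat w_2\ge1/10$ and $L_n(\hw)\ge a^2/250$.
\item[(b)] Stacking of predictive means gives $\hat w_2\ge1/5$ and $L(\hw)\ge na^2/250$.
\end{enumerate}
For fixed $a$, the Bayes factor of $M_2$ against $M_1$ tends to zero in probability.
\end{theorem}
\begin{proof}See Appendix~\ref{app:example}.\end{proof}

With $a=1/2$, neither the models nor the priors depend on $n$, all likelihood ratios are bounded, and the truth is a candidate. Bayesian model averaging is consistent, yet the prediction risk of the stack stays away from zero for all large $n$. In the examples of \citet{Gronau2019}, by contrast, cross-validation fails to single out the simpler of two correct models, which is harmless for prediction. Here the posterior of $M_2$ often settles on one spurious covariate, and deleting one observation does not dislodge it. Cross-validation then overlooks the search that found that covariate.

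The example also shows that the earlier bounds are sharp. Whenever $na^2\ge\max(150,\log n)$, the risk is at least a constant times $\Psi_n/n$, matching Theorem~\ref{thm:risk}. Next, let $a\to0$ with $na^2/\log n\to\infty$, and fix $A>0$. Append to the outcome an independent fair coin, to which both candidates assign the same bias, chosen to add $Aa^2$ to every loss. The weights and the $I_k$ are unchanged. Eventually $n\xi_{n-1}/\Psi_n\ge A/3$, while $\E L_n(\hw)/\xi_{n-1}\ge1+1/(80000A)$. Hence the condition $\Psi_n=o(n\xi_{n-1})$ cannot be replaced by $\Psi_n\le c\,n\xi_{n-1}$ for any $c>0$.

Finally, take the example with $a=1/2$ and $m\ge600$ observations, and fix covariate values for which (b) has conditional probability at least $1/320$. Then $M_2$ is a logistic regression with the $m\times m$ identity design and a prior on the vectors $2b(x_{1j},\ldots,x_{mj})^T$. Adding $n-m$ fair coins with zero covariates changes neither the weights nor the loss. This gives $\xi=0$ and $\E L(\hw)\ge cm$ for an absolute $c>0$, so the term $d\log n$ in \eqref{eq:logit1} is optimal up to the logarithm.

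\section{Conclusions}\label{sec:concl}

Leave-one-out Bayesian stacking satisfies an oracle inequality regardless of the shape of the posteriors. With bounded losses, it attains the oracle risk whenever $n$ times that risk dominates $\Psi_n$, which is essentially the information that the candidates extract from the data. This extends the frequentist case made by \citet{Zulj2024} from normal linear models to general predictive distributions, and resolves their logistic regression problem.

The results do not give an exact oracle property when $n$ times the oracle risk is of order $\Psi_n$ or smaller. Least squares candidates can have the property in that range \citep{HansenRacine2012}. Theorem~\ref{thm:example} shows that Bayesian candidates in general do not, so any further guarantee must use special structure of the models or priors.

\appendix
\numberwithin{equation}{section}

\section{Auxiliary lemmas}\label{app:lemmas}

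Given $D$, let $\bt=(\theta_1,\ldots,\theta_K)$ consist of independent draws from the $K$ posteriors, and write $f_{\vv,\bt}=\sum_kv_kf_{\theta_k}$.

\begin{lemma}\label{lem:draw}
For every $i$ and every nonzero $\vv\in[0,\infty)^K$, which may depend on $D$,
\[
\log\tilde p_{\vv,i}\le\E[\log f_{\vv,\bt}(z_i)\mid D].
\]
\end{lemma}
\begin{proof}
The numbers $\gamma_k=v_k\tilde p_{k,i}/\tilde p_{\vv,i}$ sum to one, so by concavity
\begin{equation}\label{eq:concave}
\log\frac{f_{\vv,\bt}(z_i)}{\tilde p_{\vv,i}}
=\log\sum_k\gamma_k\frac{f_{\theta_k}(z_i)}{\tilde p_{k,i}}
\ge\sum_k\gamma_k\log\frac{f_{\theta_k}(z_i)}{\tilde p_{k,i}}.
\end{equation}
By Bayes' rule, $f_\theta(z_i)/\tilde p_{k,i}$ is the density of $\Pi_k(\cdot\mid D)$ with respect to $\Pi_k(\cdot\mid D_{-i})$. Hence
\begin{equation}\label{eq:harmonic}
\E[\tilde p_{k,i}/f_{\theta_k}(z_i)\mid D]\le1.
\end{equation}
Each logarithm on the right of \eqref{eq:concave} therefore has an integrable negative part and, by Jensen's inequality, a nonnegative conditional mean.
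\end{proof}

The next lemma is the standard change of measure inequality, in the form needed here.

\begin{lemma}\label{lem:dv}
Suppose $\sum_kI_k<\infty$. Let $\mathcal V$ be a finite set, and let $g_{\vv,\bt}(z)\ge0$ be measurable with $\E_zg_{\vv,\bt}\le1$ for all fixed $\vv\in\mathcal V$ and $\bt$. Then, for any random element $\vv$ of $\mathcal V$,
\[
\E\sum_{i=1}^n\log g_{\vv,\bt}(z_i)\le\sum_kI_k+\log|\mathcal V|,
\]
and the sum on the left has an integrable positive part.
\end{lemma}
\begin{proof}
Let $P$ be the law of $(D,\bt)$, and let $Q$ be the product of the law of $D$ and $\bar\Pi_1,\ldots,\bar\Pi_K$. Conditional independence gives $\KL(P\|Q)=\sum_kI_k$, so $\varphi=dP/dQ$ exists and $\E\log\varphi=\sum_kI_k$. The function $G=\sum_{\vv'\in\mathcal V}\prod_ig_{\vv',\bt}(z_i)$ satisfies $\E[G/\varphi]\le\int G\,dQ\le|\mathcal V|$. The sum in the lemma is at most $\log(G/\varphi)+\log\varphi$, and Jensen's inequality finishes the proof.
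\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Recall that a mutual information, conditional or not, can only increase when the averaged law in its definition is replaced by another reference law.

(a) The chain rule and the independence of the observations give, as in \citet{Raginsky2016},
\[
I_k=\sum_iI(\theta_k,z_1,\ldots,z_{i-1};z_i)\le\sum_iI(\theta_k,D_{-i};z_i)=\sum_iI(\theta_k;z_i\mid D_{-i}).
\]
With reference law $\Pi_k(\cdot\mid D_{-i})$, the $i$th term is at most $\E\log\{f_{\theta_k}(z_i)/\tilde p_{k,i}\}$. By Jensen's inequality this is at most $\E\log\{\hat p_k(z_i)/\tilde p_{k,i}\}$.

(b) Allow the partition $\{A_j\}$ to be countable, and let $q_j=P(\theta_k\in A_j)$. On a cell with $q_j>0$, the posterior density with respect to the prior is at most $\exp\{\sum_ih(z_i)\}/\Pi_k(A_j)$. The reference law $\sum_jq_j\Pi_k(\cdot\mid A_j)$ thus gives
\[
I_k\le-\sum_jq_j\log q_j+n\E_zh.
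\]
With $N$ cells, the entropy on the right is at most $\log N$.

(c) Apply the last display to a grid of cubes of side $s=1/(n\E_zH)$, so that $h=sH$ and $n\E_zh=1$. Each of the $d$ integer coordinates of the cell containing $\theta_k$ has mean absolute value at most $m=1+R/s$. Its entropy is at most $\log\{2e(1+m)\}$, because the geometric law maximizes entropy on the nonnegative integers for a given mean.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The negative part of $\CV(\hw)$ is integrable, because $\E\sum_k\tilde p_{k,i}/p_0(z_i)\le K$. The second inequality of the theorem follows from $\E\CV(\hw)\le\E\CV(\w)=\E L_{n-1}(\w)$. For the first, assume that $\Psi_n$ and $\E\CV(\hw)$ are finite.

\emph{Step 1: rounding.} Put $N=2nK$, and let $\mathcal V$ be the set of vectors in $[0,1]^K$ whose entries are multiples of $1/N$ and sum to at most one. Then
\begin{equation}\label{eq:grid}
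2|\mathcal V|=2\binom{N+K}{K}\le2\{e(2n+1)\}^K\le(17n)^K.
\end{equation}
Define $\vv\in\mathcal V$ by $v_k=\lfloor N\hat w_k\rfloor/N$. The derivative of $\CV$ at $\hw$ towards each vertex of $\mathcal W$ is nonnegative, that is, $\sum_i\tilde p_{k,i}/\tilde p_{\hw,i}\le n$ for all $k$. The nonnegative numbers $a_i=1-\tilde p_{\vv,i}/\tilde p_{\hw,i}$ therefore sum to at most $nK/N=1/2$. Thus $\prod_i(1-a_i)\ge1/2$, and
\begin{equation}\label{eq:round}
n\CV(\vv)\le n\CV(\hw)+\log2.
\end{equation}

\emph{Step 2: change of measure.} Let $\rho(\vv,\bt)=\E_z(f_{\vv,\bt}/p_0)^\lambda\le1$. Set $g_{\vv,\bt}=(f_{\vv,\bt}/p_0)^\lambda/\rho(\vv,\bt)$ if $\rho>0$, and $g_{\vv,\bt}=1$ otherwise. For each grid point, the event that $\rho=0$ and $f_{\vv,\bt}(z_1)>0$ is null under the product law $Q$, and hence under $P$. Posterior draws satisfy $f_{\theta_k}(z_1)>0$, so $\rho>0$ almost surely at the random pair $(\vv,\bt)$. Lemma~\ref{lem:dv}, followed by Lemma~\ref{lem:draw}, \eqref{eq:round} and \eqref{eq:grid}, gives
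\begin{align*}
-n\E\log\rho(\vv,\bt)
&\le\lambda\E\sum_i\log\frac{p_0(z_i)}{f_{\vv,\bt}(z_i)}+\sum_kI_k+\log|\mathcal V|\\
&\le\lambda n\E\CV(\vv)+\sum_kI_k+\log|\mathcal V|\;\le\;\lambda n\E\CV(\hw)+\Psi_n.
\end{align*}

\emph{Step 3: averaging.} Note that $\E[f_{\vv,\bt}\mid D]=\hat p_{\vv}\le\hat p_{\hw}$. Concavity of the logarithm and of $t\mapsto t^\lambda$ gives
\[
-\E[\log\rho(\vv,\bt)\mid D]\ge-\log\E_z(\hat p_{\vv}/p_0)^\lambda\ge\lambda L_{n,\lambda}(\hw).
\]
Together with Step 2, this proves the first inequality. The last claim of the theorem follows from Lemma~\ref{lem:info}(a). \qed

\medskip
\noindent\emph{Proof of Remark~\ref{rem:mc}.} Let $\check p_{k,i}$ be the harmonic means, and choose each $\theta_k$ uniformly and independently among the draws for $M_k$. The law of $(D,\bt)$ is as before, so Lemma~\ref{lem:dv} applies. Conditionally on $D$ and all the draws, \eqref{eq:harmonic} holds with $\check p_{k,i}$ in place of $\tilde p_{k,i}$, and the mean of $f_{\theta_k}$ is the Monte Carlo predictive density. Lemma~\ref{lem:draw} and Steps 1--3 therefore go through with this conditioning.

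It remains to bound the expected criterion at fixed $\w$. The original \eqref{eq:harmonic} gives $\E[\tilde p_{k,i}/\check p_{k,i}\mid D]\le1$. Repeating the proof of Lemma~\ref{lem:draw} with $\check p_{k,i}$ in place of $f_{\theta_k}(z_i)$ yields $\E[\log\sum_kw_k\check p_{k,i}\mid D]\ge\log\tilde p_{\w,i}$. The Monte Carlo criterion thus has mean at most $\E L_{n-1}(\w)$. \qed

\section{Proofs of Theorems \ref{thm:risk} and \ref{thm:loss}}\label{app:kl}

\subsection*{The risk}

The passage from R\'enyi to Kullback--Leibler divergence is of a familiar kind \citep[see][]{GrunwaldMehta2020}. Let $\phi(t)=e^{-t}-1+t\ge0$. For $t\le0$, the power series shows that $\phi(\lambda t)\le\lambda^2\phi(t)$. For $t>0$, one has $\phi(\lambda t)\le\min(\lambda t,\lambda^2t^2/2)$ and $\phi(t)\ge t^2/(2+t)$, the latter being equivalent to $\tanh(t/2)\le t/2$. Since $1+B/2\le B$,
\[
\phi(\lambda t)/\lambda\le\lambda B\phi(t)+t1\{t>B\}\qquad\text{for all }t.
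\]
Assume that $\tau_n(B)<\infty$, and let $\ell=\log(p_0/\hat p_{\hw})\le\max_k\ell_k$. Then $\E L_n(\hw)<\infty$ and $\E_z\phi(\ell)\le L_n(\hw)$. Moreover,
\[
L_{n,\lambda}(\hw)\ge\frac{1-\E_ze^{-\lambda\ell}}{\lambda}=L_n(\hw)-\frac{\E_z\phi(\lambda\ell)}{\lambda}.
\]
Theorem~\ref{thm:main} now gives
\begin{equation}\label{eq:kl}
(1-\lambda B)\E L_n(\hw)\le\E\CV(\hw)+\tau_n(B)+\frac{\Psi_n}{\lambda n}.
\end{equation}
With $s=\lambda B\in(0,1)$ and $u=B\Psi_n/n$, it follows that
\[
\E L_n(\hw)\le\frac{\xi_{n-1}+\tau_n(B)+u}{1-s}+\frac us,
\]
and minimizing over $s$ proves the inequality of Theorem~\ref{thm:risk}.

In case (i), $\tau_n(B)=0$ for a constant $B$. In case (ii), use $t1\{t>B\}\le(2/\delta)e^{\delta t-\delta B/2}$ with $B=2+2(A+1)\delta^{-1}\log n$, which gives $\tau_n(B)\le2/(\delta n)$. In case (iii), let $n\to\infty$ and then $B\to\infty$. \qed

\subsection*{The realized loss}

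Here $c$ and $C$ are positive constants that depend only on $B$ and may change between occurrences. Put $r_\theta=f_\theta/p_0\in[e^{-B},e^B]$, so that $\E_zr_\theta=1$. Let $V_{k,n}$ be the expected posterior variance of $r_{\theta_k}(z)$ at a new observation $z$. By Bayes' rule, $\hat p_k(z_i)/\tilde p_{k,i}$ is one plus the squared coefficient of variation of $r_\theta(z_i)$ under $\Pi_k(\cdot\mid D_{-i})$. Hence these ratios are at least one, and
\begin{equation}\label{eq:V}
c\,nV_{k,n-1}\le e_{k,n}\le C\,nV_{k,n-1}.
\end{equation}

Choose $\vv\in\mathcal V\cap\mathcal W$ to minimize $L_n$ on that set. Every point of $\mathcal W$ is within $\ell_1$ distance $1/n$ of the set, so $\E L_n(\vv)\le\zeta_n+C/n$. Since $\hat p_{\vv}(z_i)/\tilde p_{\vv,i}\le\prod_k\{\hat p_k(z_i)/\tilde p_{k,i}\}$, optimality of $\hw$ and Jensen's inequality give
\[
n\E\CV(\hw)\le n\E\CV(\vv)\le e_n+\E\sum_i\ell_{\vv,\bt}(z_i),\qquad \ell_{\vv,\bt}=\log(p_0/f_{\vv,\bt}).
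\]
Let $\kappa_{\vv,\bt}=\E_z\ell_{\vv,\bt}=\E_z\phi(\ell_{\vv,\bt})$. On $[-B,B]$, $\phi(t)$ is comparable to $t^2$, so for $0<\lambda<1$,
\[
\log\E_ze^{\lambda\ell_{\vv,\bt}}\le\lambda\kappa_{\vv,\bt}+\E_z\phi(-\lambda\ell_{\vv,\bt})\le\lambda(1+C\lambda)\kappa_{\vv,\bt}.
\]
Lemma~\ref{lem:dv} with $g=e^{\lambda\ell}/\E_ze^{\lambda\ell}$ therefore yields
\[
\E\sum_i\ell_{\vv,\bt}(z_i)\le(1+C\lambda)n\E\kappa_{\vv,\bt}+\Psi_n/\lambda.
\]
A random variable $r\in[e^{-B},e^B]$ satisfies $\log\E r-\E\log r\le C\Var r$. Applied to $f_{\vv,\bt}(z)/p_0(z)$ given $D$ and $z$, this and \eqref{eq:V} show that
\[
\E\kappa_{\vv,\bt}\le\E L_n(\vv)+C\sum_kV_{k,n}\le\zeta_n+C(1+e_{n+1})/n.
\]
Insert these bounds in \eqref{eq:kl}, where now $\tau_n(B)=0$. For $\lambda\le1/(2B)$,
\[
\E L_n(\hw)-\zeta_n\le C\left\{\lambda\zeta_n+\frac{\Psi_n}{\lambda n}+\frac{e_n+e_{n+1}}{n}\right\}.
\]
The choice $\lambda=\min\{1/(2B),\sqrt{\Psi_n/(n\zeta_n)}\}$ proves the first claim of Theorem~\ref{thm:loss}.

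For the second claim, let $z'$ be a new observation and put $\Gamma=\E\log\{r_{\theta_k}(z_n)/r_{\theta_k}(z')\}$. Apply Lemma~\ref{lem:dv} to $M_k$ alone, with $|\mathcal V|=1$ and $g_\theta=r_\theta^\lambda/\E_zr_\theta^\lambda$. By exchangeability and Hoeffding's lemma, $n\Gamma\le I_k/\lambda+\lambda nB^2/2$ for all $\lambda>0$. Thus $n\Gamma\le B\sqrt{2nI_k}$.

Now let $\theta,\theta'$ be independent draws from $\Pi_k(\cdot\mid D_{-n})$, independent of $z_n$ and $z'$, and let $\bar r$ be the mean of $r_\theta$ under that posterior. Write $s=r_\theta(z_n)r_{\theta'}(z')$ and $t=r_\theta(z')r_{\theta'}(z_n)$. Bayes' rule, and averaging over the swaps $\theta\leftrightarrow\theta'$ and $z_n\leftrightarrow z'$, give
\[
\Gamma=\E\left[\frac{s}{\bar r(z_n)\bar r(z')}\log\frac{r_\theta(z_n)}{r_\theta(z')}\right]
=\frac14\E\left[\frac{(s-t)\log(s/t)}{\bar r(z_n)\bar r(z')}\right]\ge c\,\E(s-t)^2.
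\]
The mean of $s-t$ over $z'$ is $r_\theta(z_n)-r_{\theta'}(z_n)$, so $\E(s-t)^2\ge2V_{k,n-1}$. By \eqref{eq:V}, $e_{k,n}\le Cn\Gamma\le C\sqrt{nI_k}$. \qed

\section{Proof of Theorem \ref{thm:logit}}\label{app:logit}

Constants $C$ depend only on $\delta$. Put $\eps=\bs y-\bs p$, $\psi=d\log n$, and
\[
\Delta_{k,i}=(2y_i-1)(\hat p_{k,i}-\tilde p_{k,i}),\qquad
G(\w)=\sum_{k,i}w_k\Delta_{k,i},\qquad Z(\w)=\eps^T(\hp_{\w}-\bs p).
\]
For a candidate of the first type, let $\bs u_k=\expit(\bs X_k\bs\beta_k)$ with $\bs\beta_k$ a posterior draw, independently over $k$ given $\bs y$. For the other types, let $\bs u_k=\hp_k$. In all cases $\E[\bs u_k\mid\bs y]=\hp_k$.

\emph{Step 1: the effect of one observation.} It is shown first that
\begin{equation}\label{eq:Delta}
\Delta_{k,i}\ge\Var(u_{k,i}\mid\bs y)\ge0.
\end{equation}
For the first type, let $q\in(0,1)$ be the probability that $\bs\beta_k$ assigns to the observed $y_i$. Its leave-one-out posterior mean is $\tilde q=1/\E[1/q\mid\bs y]$, so
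\[
\Delta_{k,i}=\E[q\mid\bs y]-\tilde q=\E[(q-\tilde q)^2/q\mid\bs y]\ge\Var(q\mid\bs y).
\]
For the second type, including $y_i$ reweights the posterior by an increasing function of $(2y_i-1)\bs x_{k,i}^T\bs\beta$, which cannot lower the mean of that variable. For the third, adding the optimality inequalities of the two modes shows that the likelihood of $y_i$ is at least as large at the full-sample mode. This proves \eqref{eq:Delta}.

It follows that $G(\w)=\|\hp_{\w}-\tp_{\w}\|_1$. Since $(2y_i-1)\varepsilon_i\ge\delta$,
\begin{equation}\label{eq:mono}
\eps^T(\hp_{\w}-\tp_{\w})\ge\delta G(\w),\qquad
0\le\|\bs y-\tp_{\w}\|^2-\|\bs y-\hp_{\w}\|^2\le2G(\w).
\end{equation}
Also $\E[\eps^T\tp_k]=0$, because $\tilde p_{k,i}$ does not depend on $y_i$. Hence $\delta\E G(\w)\le\E Z(\w)$ for nonrandom $\w$.

\emph{Step 2: a uniform bound.} Round the coordinates of $\expit(\bs X_k\bs\beta)$ down to multiples of $1/n$. The result is determined by the set of pairs $(i,j)$, $1\le j<n$, with $\bs x_{k,i}^T\bs\beta\ge\operatorname{logit}(j/n)$. These sets form a class of VC dimension at most $d_k+1$, so by Sauer's lemma there are at most $(n^2+1)^{d_k+1}$ results. Round the weights to $\mathcal V$ as well. This gives a nonrandom set $F$, with $\log|F|\le C\psi$, that approximates every $\bs u_{\w}=\sum_kw_k\bs u_k$ within $2/n$ in each coordinate.

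Let $T=\max_{\bs f\in F}|\eps^T(\bs f-\bs p)|/\|\bs f-\bs p\|$, with $0/0=0$. Hoeffding's inequality and a union bound give $\E T^2\le C\psi$. By construction,
\[
\eps^T(\bs u_{\w}-\bs p)\le T(\|\bs u_{\w}-\bs p\|+2)+2.
\]
By \eqref{eq:Delta}, $\E[\|\bs u_{\w}-\bs p\|^2\mid\bs y]\le L(\w)+G(\w)$. The Cauchy--Schwarz inequality thus shows that, for any $\w$ depending on $\bs y$,
\begin{equation}\label{eq:Z}
\E Z(\w)\le C\Big\{\sqrt{\psi\,\E[L(\w)+G(\w)]}+\psi\Big\}.
\end{equation}

\emph{Step 3: the risk.} Let $\w^*$ attain $\xi$, and put $\eta=\sqrt{\xi\psi}+\psi$. Combining $\delta\E G(\w^*)\le\E Z(\w^*)$ with \eqref{eq:Z} gives $\E G(\w^*)\le C\eta$. With $J(\w)=\|\bs y-\tp_{\w}\|^2-\|\eps\|^2$, therefore,
\[
\E J(\hw)\le\E J(\w^*)=\E\|\tp_{\w^*}-\bs p\|^2\le\xi+2\E G(\w^*)\le\xi+C\eta.
\]
On the other hand, the two parts of \eqref{eq:mono} imply, for every $\w$,
\[
J(\w)\ge2\delta G(\w)-2Z(\w),\qquad J(\w)\ge L(\w)-2Z(\w).
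\]
By \eqref{eq:Z}, the finite number $s=\E[L(\hw)+G(\hw)]$ then satisfies $s\le C(\xi+\psi+\sqrt{\psi s})$, so $s\le C(\xi+\psi)$. Using \eqref{eq:Z} again gives $\E Z(\hw)\le C\eta$. Hence $\E L(\hw)\le\E J(\hw)+2\E Z(\hw)\le\xi+C\eta$, which is \eqref{eq:logit1}.

\emph{Step 4: the realized loss.} By \eqref{eq:mono}, $\|\bs y-\hp_{\hw}\|^2\le\|\bs y-\hp_{\w}\|^2+2G(\w)$ for all $\w$. Expanding the squares,
\[
L(\hw)-\inf_{\w}L(\w)\le2\sum_{k,i}\Delta_{k,i}+4\max_k|\eps^T\hp_k|.
\]
Step 1 gives $\delta\E\sum_i\Delta_{k,i}\le\E|\eps^T\hp_k|$, so it remains to bound the latter. For a class $\mathcal A$ of subsets of $\{1,\ldots,n\}$ with VC dimension at most $V\ge1$, and independent centered variables $|\varepsilon_i|\le1$, Dudley's entropy bound gives $\E\max_{A\in\mathcal A}|\sum_{i\in A}\varepsilon_i|\le C\sqrt{nV}$ \citep[Sections 8.1 and 8.3]{Vershynin2018}. Since $\expit(t)=\int_0^11\{t>\operatorname{logit}s\}\,ds$, the vector $\hp_k$ is an average of indicators of half-spaces, for which $V=d_k+1$. Thus $\E|\eps^T\hp_k|\le C\sqrt{nd_k}$, proving \eqref{eq:logit2}. \qed

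\section{Proof of Theorem \ref{thm:example}}\label{app:example}

The variables $s_{ij}=(2y_i-1)x_{ij}$ are independent uniform signs, and $a\le b\le1.1a$. Let $S_j=\sum_is_{ij}$, and let $S$ have their common law. Define
\[
\mu=\E e^{bS/2}=\cosh^n(b/2),\qquad U_j=\frac{e^{bS_j}}{j^2\mu^2},\qquad W_j=\frac{U_j}{\sum_lU_l},\qquad m_i=\sum_jW_js_{ij}.
\]
Because $1+as_{ij}=e^{bs_{ij}}/\cosh b$, the $W_j$ are the posterior probabilities in $M_2$. Taking arithmetic and harmonic means under this posterior gives $2\hat p_2(z_i)=1+am_i$ and $2\tilde p_{2,i}=(1-a^2)/(1-am_i)$. Their ratio is at most $1/(1-a^2)\le e^{2a^2}$, so $I_2\le2na^2$ by Lemma~\ref{lem:info}(a). The posterior of $M_1$ is a point mass, so $I_1=0$.

\emph{Step 1: the total mass.} For $u>0$,
\[
\sum_jP(U_j\ge u)=\E\left\lfloor\frac{e^{bS/2}}{\mu\sqrt u}\right\rfloor\le u^{-1/2},
\]
and so
\begin{equation}\label{eq:total}
P\Big(\sum_jU_j>u\Big)\le\sum_j\E\min(U_j/u,1)\le\frac1u\int_0^ut^{-1/2}\,dt=2u^{-1/2}.
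\end{equation}
The Bayes factor is a constant times $\{\cosh^2(b/2)/\cosh b\}^n\sum_jU_j$. As $\cosh^2(b/2)<\cosh b$, it tends to zero in probability for fixed $a$.

\emph{Step 2: one covariate dominates.} Let
\[
A_j=\{U_j\ge1600,\ S_j\ge na/3\},\qquad B_j=\Big\{\sum_{l\ne j}U_l\le16\Big\}.
\]
The events $A_j$ and $B_j$ are independent, $P(B_j)\ge1/2$ by \eqref{eq:total}, and the intersections $A_j\cap B_j$ are disjoint.

Let $P'$ be the law with density $e^{bS/2}/\mu$. Under $P'$, $S$ is a sum of independent signs with mean $\tanh(b/2)\ge a/2$. Chebyshev's inequality gives $P'(S\ge na/3)\ge1-36/(na^2)\ge1/2$. When $S\ge na/3$,
\[
e^{bS/2}/\mu\ge\exp(nab/6-nb^2/8)\ge\exp(na^2/35)\ge40.
\]
Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$,
\[
\sum_jP(A_j)=\E\left[\left\lfloor\frac{e^{bS/2}}{40\mu}\right\rfloor1\{S\ge na/3\}\right]\ge\frac{P'(S\ge na/3)}{80}\ge\frac1{160}.
\]
Hence some $A_j\cap B_j$ occurs with probability at least $1/320$. The rest of the proof takes place on this event, where $W_j\ge0.99$ and $|m_i|\ge0.98$ for all $i$.

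\emph{Step 3: the weights.} Put
\[
t_i=2\tilde p_{2,i}-1=am_i-\frac{a^2(1-m_i^2)}{1-am_i}\in[-a,a].
\]
The subtracted fraction is at most $0.08a^2$. If $S_l<0$, then $W_l|S_l|\le U_l|S_l|\le l^{-2}/(eb)$, and these terms sum to at most $1/a$. As $\sum_im_i=\sum_lW_lS_l$, it follows that
\[
\sum_it_i\ge0.33na^2-1-0.08na^2\ge na^2/5.
\]
Stacking of predictive distributions maximizes $\sum_i\log(1+w_2t_i)$. Its derivative is at least $\sum_it_i-2w_2na^2$, which is positive for $w_2<1/10$. So $\hat w_2\ge1/10$. Averaging over the new outcome and then the new covariates,
\[
L_n(\hw)=-\frac12\E_z\log\Big\{1-\hat w_2^2a^2\Big(\sum_lW_lx_l\Big)^2\Big\}\ge\frac{\hat w_2^2a^2}{2}\sum_lW_l^2\ge\frac{a^2}{250}.
\]
Stacking of predictive means minimizes $\sum_i(1-w_2t_i)^2/4$, so its weight is $\hat w_2=\min(1,\sum_it_i/\sum_it_i^2)\ge1/5$. Its loss is $\sum_i(\hat w_2am_i/2)^2\ge na^2/250$. \qed

\end{document}
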